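# A POLYNOMIALLY LARGE THETA NUMBER FORCES AN UNBOUNDED GROTHENDIECK CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper compares two invariants of the quadratic forms on $\{-1,1\}^n$ supported on the edges of a graph $G$. One is the Grothendieck constant $\kappa(G)$, the worst ratio of the semidefinite bound to the true extreme value. The other is the Lovász theta number $\vartheta$ of the complement of $G$, which measures the worst skewness. Recent examples show that $\kappa(G)$ can stay bounded while $\vartheta\to\infty$. We prove that this cannot happen when $\vartheta$ is a fixed power of $n$: if $\vartheta=n^\delta$, then $\kappa(G)\ge c(\log n)^{\delta/3}$, where $c>0$ is absolute. Thus bounded $\kappa(G)$ implies $\vartheta\le n^{O(1/\log\log n)}$. In the other direction, for each $\epsilon>0$ and all large $n$, we construct a graph with $\kappa(G)\le 700$ and $\vartheta\ge\exp((\log n)^{1/2-\epsilon})$.

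## 1. Introduction

Let $G$ be a graph on $\{1,\dots,n\}$ with at least one edge. A *form on $G$* is a real quadratic form $Q(x)=x^tQx$ whose symmetric matrix has $Q_{ij}=0$ unless $ij$ is an edge. In particular the diagonal is zero, so $Q$ has mean zero on $\{-1,1\}^n$. Following Marshall [12], we write $Q_*$ and $Q^*$ for the minimum and maximum of $Q$ on $\{-1,1\}^n$. We write $Q_+$ and $Q^+$ for the minimum and maximum of $\sum_{i,j}Q_{ij}\langle v_i,v_j\rangle$ over unit vectors $v_i$. For $Q\ne0$,
$$Q_+\le Q_*<0<Q^*\le Q^+.$$

The worst error of these semidefinite approximations is described by
$$\rho(G):=\min_Q\frac{Q_*}{Q_+}=\min_Q\frac{Q^*}{Q^+},\qquad \kappa(G):=\frac1{\rho(G)},$$
where $Q$ runs through the non-zero forms on $G$. The number $\kappa(G)$ is the *Grothendieck constant* of $G$, introduced by Alon, Makarychev, Makarychev and Naor [3]. For the complete graph, $\rho(G)$ is the number $\rho_n$ studied in [12].

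The estimates in [12] also involve skewness, that is, the imbalance between $Q^+$ and $-Q_+$. Let $\mathcal B$ be the set of positive semidefinite (PSD) matrices $B$ of trace 1 with $B_{ij}=0$ for all distinct non-adjacent $i,j$. Put
$$\vartheta:=\max_{B\in\mathcal B}\sum_{i,j}B_{ij}.$$
This is the Lovász theta number of the complement of $G$. It lies between the clique number and the chromatic number of $G$ [11]. The largest value of $Q^+/(-Q_+)$ among forms on $G$ is $\vartheta-1$; see Theorem 2.2.

Small skewness guarantees small error, since $\kappa(G)=O(\log\vartheta)$ by [3]. It was asked in [3] what lower bound for $\kappa(G)$ follows from a large value of $\vartheta$. The recent papers [15] [16] answer this negatively. According to [16], no lower bound tending to infinity follows from $\vartheta$ alone. Our main result is that a converse does hold once the number of variables is taken into account. All logarithms are natural.

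**1.1 Theorem.** *There is an absolute constant $c>0$ with the following property. If $G$ has $n$ vertices and at least one edge, and $\vartheta=n^{\delta}$, then*
$$\kappa(G)\ \ge\ c\,(\log n)^{\delta/3}.$$

Thus, if one form on $G$ has skewness $n^\delta$, there is a form on $G$ whose semidefinite bound is too large by a power of $\log n$. No regularity, density or expansion is assumed, and the skew form may have entries of both signs. The number $\delta$ may depend on $n$. Since $\kappa(G)=O(\log n)$ for every graph, a power of $\log n$ is the right scale, although we do not claim that the exponent is optimal.

The hypothesis on $\vartheta$ cannot be relaxed very far.

**1.2 Theorem.** *For each $\epsilon>0$ and all sufficiently large $n$, there is a graph on $n$ vertices with*
$$\kappa(G)\le700,\qquad \vartheta\ge\exp\big((\log n)^{1/2-\epsilon}\big).$$

The existence of graphs with bounded $\kappa(G)$ and unbounded $\vartheta$ is due to [16], where the constant is optimal. The purpose of Theorem 1.2 is the estimate in terms of $n$.

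In Section 2 we introduce a norm on systems of vectors, for which the constant system has norm $\sqrt\vartheta$. Earlier results are recalled in Section 3. In Section 4 we convert an error bound into a system of vectors whose spherical caps all have small theta number. In Section 5 we repeatedly tensor with this system and discard the large eigenvalues of the Gram matrix. Each round lowers the top eigenvalue by much more than it lowers the norm. The top eigenvalue starts at $n$, so the number of rounds is limited, and this gives Theorem 1.1. Theorem 1.2 is proved in Section 6.

## 2. Elementary observations

A *system* is an $n$-tuple $w=(w_1,\dots,w_n)$ of vectors in a finite-dimensional Euclidean space. Elements of $\mathbb R^n$, such as the indicator $1_X$ of a set of vertices, are systems with values in $\mathbb R$. We write $w\otimes u$ for the system $(w_i\otimes u_i)$, and $|w|_\infty:=\max_i|w_i|$. The largest eigenvalue of the Gram matrix of $w$ is denoted by $\lambda(w)$. Define
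$$\|w\|_B^2:=\sum_{i,j}B_{ij}\langle w_i,w_j\rangle,\qquad \|w\|_G:=\max_{B\in\mathcal B}\|w\|_B,\qquad \vartheta(X):=\|1_X\|_G^2 .$$
In particular $\vartheta(\{1,\dots,n\})=\vartheta$.

If $B_{ij}=\langle b_i,b_j\rangle$, then $\|w\|_B=|\sum_i b_i\otimes w_i|$. Hence $\|\cdot\|_B$ and $\|\cdot\|_G$ satisfy the triangle inequality. They do not increase when the same linear contraction is applied to every $w_i$.

**2.1 Lemma.** *Let $w,u$ be systems and let $B\in\mathcal B$.*

(1) $\|w\|_G^2\le\lambda(w)$.

(2) $\|w\otimes u\|_B^2\le\|w\|_G^2\sum_iB_{ii}|u_i|^2$. *In particular $\|w\otimes u\|_G\le\|w\|_G|u|_\infty$, and if $u$ vanishes outside $X$, then* $\|u\|_B^2\le\vartheta(X)\sum_iB_{ii}|u_i|^2$.

(3) *If $\langle u_i,u_j\rangle=0$ on every edge, then* $\|u\|_G\le|u|_\infty$.

(4) *If $\langle u_i,u_j\rangle=\rho\ge0$ on every edge and $|u_i|^2\ge\rho$ for all $i$, then* $\|w\otimes u\|_G\ge\sqrt\rho\,\|w\|_G$.

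*Proof.* Assertion (1) holds because $B$ is PSD of trace 1. For (2), the matrix $(B_{ij}\langle u_i,u_j\rangle)$ is PSD, so it equals $\sum_iB_{ii}|u_i|^2$ times a member of $\mathcal B$. The last part of (2) is the case $w=1_X$. In (3) only the diagonal terms of $\|u\|_B^2$ survive. In (4),
$$\|w\otimes u\|_B^2=\rho\|w\|_B^2+\sum_iB_{ii}|w_i|^2(|u_i|^2-\rho).\qquad\square$$

The next result is a version of a formula of Lovász [11]. For the complete graph it reduces to the skewness bound in [12, Theorem 2.6].

**2.2 Theorem.** *The maximum of $(Q^+-Q_+)/(-Q_+)$ over non-zero forms on $G$ is $\vartheta$. Moreover, for any form $Q$ on $G$ and systems $w,u$ in the same space,*
$$\Big|\sum_{i,j}Q_{ij}\langle w_i,u_j\rangle\Big|\le\vartheta\,Q^+|w|_\infty|u|_\infty. \tag{1}$$

*Proof.* By semidefinite duality [12, Theorem 1.1], one can add a diagonal matrix to $Q$ to obtain a PSD matrix of trace $-Q_+$. Write this matrix as $-Q_+B$, with $B\in\mathcal B$. If the unit vectors $v_i$ attain $Q^+$, then Lemma 2.1 (2) gives
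$$Q^+-Q_+=-Q_+\|v\|_B^2\le-Q_+\vartheta.$$
Conversely, the off-diagonal part $Q$ of a matrix attaining $\vartheta$ has $Q_+\ge-1$ and $Q^+\ge\vartheta-1$.

For (1) we may assume $|w|_\infty,|u|_\infty\le1$. The sum is the difference of the values of $\sum Q_{ij}\langle v_i,v_j\rangle$ at $v=(w+u)/2$ and $v=(w-u)/2$. Both values lie in $[Q_+,Q^+]$, because $Q$ has zero diagonal. Finally $Q^+-Q_+\le\vartheta Q^+$, by the first assertion applied to $-Q$. $\square$

**2.3 Lemma.** *See [9, Lemma 2.1]. Let $v_1,\dots,v_n$ be unit vectors and let $0\le\rho\le\rho(G)$. There is a random $\xi\in\{-1,1\}^n$ with $\mathbb E\,\xi_i\xi_j=\rho\langle v_i,v_j\rangle$ on every edge.*

*Proof.* Otherwise a hyperplane separates the vector $(\rho\langle v_i,v_j\rangle)$, indexed by the edges, from the convex hull of the vectors $(x_ix_j)$, $x\in\{-1,1\}^n$. Its coefficients define a form on $G$ with $\rho Q^+>Q^*$, which is impossible. $\square$

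## 3. Earlier error bounds

Grothendieck's inequality states that $\kappa(G)$ is bounded on bipartite graphs. The supremum is the real Grothendieck constant $K_{\mathbb R}$, and $K_{\mathbb R}<2$ by [8]. For general graphs one has the following.

**3.1 Theorem.** *See [3]. There are absolute constants $c,C>0$ such that $c\log\omega(G)\le\kappa(G)\le C\log\vartheta$, where $\omega(G)$ is the clique number.*

In particular $\rho_n$ has order $1/\log n$, which answers [12, Question 5.3]. The clique bound does not imply Theorem 1.1: for every $\delta<1$ there are graphs with $\vartheta\ge n^\delta$ and bounded clique number; see [2].

Alon and Berger [1] determined the order of $\kappa(G)$ for random graphs, and for regular graphs whose non-trivial eigenvalues are all small in absolute value. The estimate $\kappa(G)\ge c\log\vartheta$ for general graphs was disproved in [15]. The definitive statement in terms of $\vartheta$ alone is this.

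**3.2 Theorem.** *See [16].* $\lim_{t\to\infty}\inf\{\kappa(G)\mid\vartheta\ge t\}=K_{\mathbb R}$.

Of the results in this section, only the bound $K_{\mathbb R}<2$ is used below.

## 4. Vectors obtained from an error bound

The gap examples for the complete graph in [3] [7] rest on the fact that a bounded function on a sphere cannot be very close to a steep linear function. We transfer this fact to an arbitrary graph by labelling the vertices at random. The sampling estimate below is of the kind used by Talagrand [14]. The replacement of unbounded functions by bounded ones follows the minimax proof of the dense model theorem [6] [13].

**4.1 Lemma.** *Let $b_1,\dots,b_n$ be vectors with $\sum_i|b_i|^2=1$. Let $\eta_1,\dots,\eta_n$ be independent random variables of mean zero with $|\eta_i|\le N$. Then*
$$\mathbb E\max_{|y|\le1}\Big(\sum_i\eta_i|\langle b_i,y\rangle|\Big)^2\le16N^2 .$$

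*Proof.* Let $\varepsilon_i$ be independent uniform signs. By symmetrization [10, Lemma 6.3], the left side is at most 4 times the same expression with $\varepsilon_i\eta_i$ in place of $\eta_i$.

The contraction inequality [10, Theorem 4.12] applies to a bounded set $T\subseteq\mathbb R^n$ and 1-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$. It gives
$$\mathbb E\sup_{t\in T}\Big(\sum_i\varepsilon_i\phi_i(t_i)\Big)^2\le4\,\mathbb E\sup_{t\in T}\Big(\sum_i\varepsilon_it_i\Big)^2.$$
Use it conditionally on the $\eta_i$, with $\phi_i(t)=\eta_i|t|/N$ and $t_i=\langle b_i,y\rangle$. The result follows, since $\mathbb E|\sum_i\varepsilon_ib_i|^2=1$. $\square$

**4.2 Theorem.** *Let $\rho=\rho(G)$. For every integer $d\ge1$ there are systems $u,\tilde u$ in a Euclidean space $H$ with the following properties.*

(1) *$\langle\tilde u_i,\tilde u_j\rangle=\rho$ on every edge, and $|\tilde u_i|^2=d$ for all $i$.*

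(2) *$|u|_\infty\le1$ and $\|u-\tilde u\|_G\le e^{10d}$.*

(3) *If $a\in H$ and $|a|\le1$, then the set $X=\{i:|\langle u_i,a\rangle|\ge4/\sqrt d\}$ satisfies $\vartheta(X)\le e^{20d}$.*

*Proof.* The inner product of $\mathbb R^d$ is written with a dot.

*Labels.* A maximal set of unit vectors in $\mathbb R^d$ at mutual distance greater than 1 has at most $3^d$ elements. Let $\Lambda$ be the closure of such a set under sign changes and cyclic shifts of the coordinates, and put $N=|\Lambda|$. Then
$$d\le N\le12^d,\qquad \frac1N\sum_{v\in\Lambda}vv^t=\frac1dI,\qquad \max_{v\in\Lambda}\,y\cdot v\ge\frac{|y|}2\quad(y\in\mathbb R^d). \tag{2}$$

Choose independent uniform labels $\ell_1,\dots,\ell_n\in\Lambda$. Given the labels, use Lemma 2.3 to choose signs $\xi_i$ with $\mathbb E(\xi_i\xi_j\mid\ell)=\rho\,\ell_i\cdot\ell_j$ on every edge. Let $\Omega$ be the resulting finite probability space. For $v\in\Lambda$ define a system $z^v$ in $L_2(\Omega)$ by
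$$z_i^v=N\xi_i\,1_{\{\ell_i=v\}}.$$
On every edge, and for all $v,v'\in\Lambda$,
$$\langle z_i^v,z_j^{v'}\rangle=\rho\;v\cdot v'. \tag{3}$$

*Bounded replacements.* We claim that for each $v$ there are functions $x_i^v:\Omega\to[-1,1]$ with
$$\|z^v-x^v\|_G\le4N. \tag{4}$$

First fix $B\in\mathcal B$ and write $B_{ij}=\langle b_i,b_j\rangle$. The convex set $\{\sum_ix_ib_i:x\in[-1,1]^n\}$ has support function $\sum_i|\langle b_i,y\rangle|$. At each point of $\Omega$, its distance from $\sum_iz_i^vb_i$ is therefore
$$\max_{|y|\le1}\sum_i\big(z_i^v\langle b_i,y\rangle-|\langle b_i,y\rangle|\big)\ \le\ \max_{|y|\le1}\sum_i\big(N1_{\{\ell_i=v\}}-1\big)|\langle b_i,y\rangle|.$$
The right side depends only on the labels, so Lemma 4.1 applies. Choosing a nearest point at each outcome, we obtain functions $x_i:\Omega\to[-1,1]$ with $\|z^v-x\|_B^2\le16N^2$.

The expression $\|z^v-x\|_B^2$ is linear in $B$ and convex in $x$, and both variables range over compact convex sets. By the minimax theorem one choice of $x$ works for all $B$. This proves (4).

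*Linear parts.* Let $H=L_2(\Omega;\mathbb R^d)$, and put
$$\tilde u_i=\frac{\sqrt d}N\sum_vz_i^v\,v=\sqrt d\,\xi_i\ell_i,\qquad u_i=\frac{\sqrt d}N\sum_vx_i^v\,v.$$
On an edge, $\langle\tilde u_i,\tilde u_j\rangle=d\rho\,\mathbb E(\ell_i\cdot\ell_j)^2=\rho$. This gives assertion (1).

For a unit vector $y\in\mathbb R^d$, equation (2) and the Cauchy–Schwarz inequality give $u_i\cdot y\le\frac{\sqrt d}N\sum_v|v\cdot y|\le1$ at every point of $\Omega$. Hence $|u|_\infty\le1$. By (4),
$$\|u-\tilde u\|_G\le4N\sqrt d\le e^{10d}. \tag{5}$$
This gives assertion (2).

Next consider $h_i^v=z_i^v-\sqrt d\,\tilde u_i\cdot v$. It has the form $\sum_{v'}c_{v'}z_i^{v'}$, with coefficients independent of $i$, and $\sum_{v'}c_{v'}v'=0$ by equation (2). So (3) shows that $\langle h_i^v,h_j^v\rangle=0$ on every edge. Also
$$|h_i^v|^2=\mathbb E\big(N1_{\{\ell_i=v\}}-d\,\ell_i\cdot v\big)^2=N-d.$$
Lemma 2.1 (3) gives $\|h^v\|_G\le\sqrt N$. Together with (4) and (5), this shows that the system $g_i^v:=\sqrt d\,u_i\cdot v-x_i^v$ satisfies
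$$\|g^v\|_G\le4Nd+\sqrt N+4N\le9N^2. \tag{6}$$

*Caps.* Let $X$ be as in assertion (3). We may assume $X\ne\emptyset$. Put $\tau=\vartheta(X)$, and choose $B\in\mathcal B$ with $\|1_X\|_B^2=\tau$. For $i\in X$ let $\nu_i=(B1_X)_i/\tau$, so that $\sum_{i\in X}\nu_i=1$. The Cauchy–Schwarz inequality for $B$ and Lemma 2.1 (2) give, for every system $w$,
$$\Big|\sum_{i\in X}\nu_iw_i\Big|\le\frac{\|1_X\otimes w\|_B\,\|1_X\|_B}{\tau}\le\frac{\|w\|_G}{\sqrt\tau}. \tag{7}$$
Take $w_i=\operatorname{sign}\nu_i$ on $X$ and $w_i=0$ elsewhere. Then $\|w\|_G\le\sqrt\tau$, so $\sum|\nu_i|\le1$. Hence $\nu$ is a probability vector.

Let $s_i=\operatorname{sign}\langle u_i,a\rangle$ and $\bar u=\sum_{i\in X}\nu_is_iu_i$. Its norm in $H$ is at least $\langle\bar u,a\rangle\ge4/\sqrt d$. At each $\omega\in\Omega$, equation (2) and the bound $|x_i^v|\le1$ give
$$\frac{\sqrt d}2|\bar u(\omega)|\le\max_v\sqrt d\;\bar u(\omega)\cdot v\le1+\sum_v\Big|\sum_{i\in X}\nu_is_ig_i^v(\omega)\Big|.$$
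Take $L_2$ norms and use (6) and (7). This yields $2\le1+9N^3/\sqrt\tau$, so $\tau\le81N^6\le e^{20d}$. $\square$

## 5. Error bounds involving $\vartheta$ and $n$

The following lemma is the step that will be iterated.

**5.1 Lemma.** *Let $\rho=\rho(G)$. Let $d>16$ and $t\ge1$ be integers with $(16/d)^t\vartheta\le1$, and put $F=(t+2)e^{10d}$. For every system $w$ with $|w|_\infty\le1$ and every $D\ge1$, there is a system $w'$ with*
$$|w'|_\infty\le1,\qquad\lambda(w')\le\frac{\lambda(w)}D,\qquad\|w'\|_G\ge\rho^{t/2}\|w\|_G-F\sqrt D.$$

*Proof.* We may assume $\lambda:=\lambda(w)>0$. Take $u,\tilde u$ from Theorem 4.2. For any system $y$ with $|y|_\infty\le1$, parts (2) and (4) of Lemma 2.1 give
$$\|y\otimes u\|_G\ge\|y\otimes\tilde u\|_G-\|u-\tilde u\|_G\ge\sqrt\rho\,\|y\|_G-e^{10d}.$$
Applying this $t$ times, we find that $p=w\otimes u^{\otimes t}$ satisfies
$$\|p\|_G\ge\rho^{t/2}\|w\|_G-te^{10d}. \tag{8}$$

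Let $W$ and $P$ be the Gram matrices of $w$ and $p$. Split the spectral decomposition of $P$ as $P=P'+P''$, where $P'$ contains the eigenvalues at most $\lambda/D$. Let $w'$ be a system with Gram matrix $P'$. Then $\lambda(w')\le\lambda/D$ and $|w'_i|^2\le P_{ii}\le1$.

It remains to estimate the discarded part $P''$. The matrix $\frac D\lambda P^2-P''$ is PSD. If $\psi^j\in\mathbb R^n$ denotes the $j$-th column of $P$, it follows that for every $B\in\mathcal B$,
$$\operatorname{tr}(BP'')\le\frac D\lambda\sum_j\|\psi^j\|_B^2.$$

Now $\psi^j_i=W_{ij}\langle u_i,u_j\rangle^t$. Let $X_j=\{i:|\langle u_i,u_j\rangle|\ge4/\sqrt d\}$. On $X_j$ we have $|\psi_i^j|\le|W_{ij}|$, and outside $X_j$ we have $|\psi_i^j|\le(16/d)^{t/2}|W_{ij}|$. Apply Lemma 2.1 (2) to each of the two parts, and then Theorem 4.2 (3):
$$\|\psi^j\|_B^2\le\Big(\sqrt{\vartheta(X_j)}+(16/d)^{t/2}\sqrt\vartheta\Big)^2\sum_iB_{ii}W_{ij}^2\le4e^{20d}\sum_iB_{ii}W_{ij}^2.$$

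Since $\sum_jW_{ij}^2=(W^2)_{ii}\le\lambda W_{ii}\le\lambda$, we obtain $\operatorname{tr}(BP'')\le4De^{20d}$. Hence
$$\|p\|_G\le\|w'\|_G+2\sqrt D\,e^{10d}.$$
Combining this with (8) completes the proof. $\square$

*Proof of Theorem 1.1.* Put $L=\log\vartheta=\delta\log n$ and $\kappa=\kappa(G)$. Note that $0<\delta\le1$. The function $\delta^{\delta/3}$ is bounded below on $(0,1]$, so it suffices to show $\kappa\ge cL^{\delta/3}$. Since $\kappa\ge1$, we may assume that $L$ exceeds a suitable absolute constant.

Take
$$d=\lfloor L/1000\rfloor,\qquad t=\Big\lceil\frac L{\log(d/16)}\Big\rceil.$$
For large $L$, Lemma 5.1 applies, and
$$t\le\frac{21}{20}\,\frac L{\log L},\qquad F^2\le\vartheta^{1/40}.$$
Define $\alpha>0$ by $4\kappa^t=\vartheta^\alpha$. We show that $\alpha\ge\frac7{20}\delta$. This will finish the proof, because then
$$\log\kappa=\frac{\alpha L-\log4}t\ge\frac\delta3\log L-\log4.$$

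Suppose that $\alpha<\frac7{20}\delta$. Put $\beta=1/\delta$ and $J=\lceil2\beta\rceil-1$. Then $J\ge1$ and $J<2\beta\le J+1$. For $0\le k\le J$ let $a_k=\vartheta^{1-\alpha k}$. Since $\alpha J<\frac7{10}$, each $a_k$ is at least $F^2$. Also $\rho^ta_{k-1}=4a_k$.

Start with $w^{(0)}=(1,\dots,1)$, for which $\|w^{(0)}\|_G^2=a_0$ and $\lambda(w^{(0)})=n$. Obtain $w^{(k)}$ from $w^{(k-1)}$ by Lemma 5.1, with $D=a_k/F^2$. By induction,
$$\|w^{(k)}\|_G\ge2\sqrt{a_k}-\sqrt{a_k}=\sqrt{a_k}.$$
Lemma 2.1 (1) now gives
$$a_J\le\lambda(w^{(J)})\le n\prod_{k=1}^J\frac{F^2}{a_k}.$$
Taking logarithms to base $\vartheta$ and rearranging,
$$\alpha\,\frac{J(J+3)}2\ge J+1-\beta-\frac J{40}.$$

Multiply by $\beta$. Since $J/2<\beta\le(J+1)/2$, we have $\beta(J+1-\beta)\ge J(J+2)/4$ and $\beta J\le J(J+3)/2$. Therefore
$$\alpha\beta\ge\frac{J+2}{2(J+3)}-\frac1{40}\ge\frac38-\frac1{40}=\frac7{20},$$
contrary to the assumption. $\square$

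Theorem 1.1 can be read as a bound on skewness in terms of error.

**5.2 Corollary.** *There is an absolute constant $C$ such that, if $n\ge3$ and $Q$ is a non-zero form on $G$, then*
$$\frac{Q^+-Q_+}{-Q_+}\le\vartheta\le n^{3\log(C\kappa(G))/\log\log n}.$$
*In particular, $\kappa(G)\to\infty$ along any sequence of graphs with $\log\vartheta\cdot\log\log n/\log n\to\infty$.*

*Proof.* Use Theorem 2.2, and solve the inequality of Theorem 1.1 for $\delta$. $\square$

**5.3 Question.** Is there an absolute constant $c>0$ such that $\kappa(G)\ge c(\log\vartheta)^2/\log n$ for every graph?

A positive answer would make the upper bound in Theorem 3.1 tight whenever $\vartheta$ is a fixed power of $n$. It would also show that the exponent $\frac12$ in Theorem 1.2 is best possible.

## 6. Examples with large skewness and bounded error

Fix an integer $r\ge1$, and let $b$ be an integer which is large in terms of $r$. Put
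$$L=b^r,\qquad m=bL,\qquad M=mL,\qquad l=32L,\qquad P=2bm.$$
Choose a prime $q$ with $4^m\le q\le2\cdot4^m$.

A *line* is an affine function $\mathbb F_q\to\mathbb F_q$. Two lines *meet* if they take the same value at one of the points $1,\dots,l$. A *token* is an element of $\mathbb F_q\times\{1,2\}$, and its components are called its *letter* and its *side*. Two tokens *meet* if they have the same letter.

A vertex of the graph $G_0$ is a tuple consisting of $2m$ lines and, for each $s=1,\dots,r$, of $6P$ tokens of *type* $s$. For two vertices, let $a_0$ be the number of line coordinates in which they meet. Let $a_s$ be the number of coordinates of type $s$ in which they meet. The vertices are adjacent if they differ in every coordinate and
$$a_0+\sum_{s=1}^rb^{s-1}a_s=M. \tag{9}$$
Along an edge, therefore, lines which meet agree at exactly one point, and tokens which meet have opposite sides.

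A vertex of $G$ is a vertex of $G_0$ together with one of $2^L$ colours. Two such vertices are adjacent if they are adjacent in $G_0$ and have different colours. From now on $n$ and $\vartheta$ refer to $G$. We have
$$\vartheta\le2^L,\qquad\log n=O(rbm^2)=O(rb^{2r+3}). \tag{10}$$

The next proof uses a Riesz product, as in Blei's treatment of Grothendieck's inequality [4]. The truncation error is absorbed as in [3] [5].

**6.1 Lemma.** *For large $b$, $\kappa(G)\le700$.*

*Proof.* Let $Q$ be a form on $G$, and let $v_1,\dots,v_n$ be unit vectors attaining $Q^+$. Give each line coordinate weight $l$ and each coordinate of type $s$ weight $b^{s-1}$. The total weight $Z$ is at most $64M+24M=88M$. Select one coordinate with probability proportional to its weight, and define random numbers $y_i$ as follows.

Suppose a line coordinate is selected, and let $\sigma_i$ be the line of vertex $i$ there. Take independent standard Gaussian vectors $\gamma_{x,\zeta}$ for $1\le x\le l$ and $\zeta\in\mathbb F_q$. Put
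$$z_{i,x}=\langle\gamma_{x,\sigma_i(x)},v_i\rangle,\qquad y_i=\operatorname{Im}\prod_{x=1}^l\Big(1+\sqrt{-1}\,\frac{z_{i,x}}{\sqrt l}\Big).$$
Only monomials of odd degree occur in $y_i$. On an edge $ij$, therefore, $\mathbb E\,y_iy_j$ equals $\langle v_i,v_j\rangle/l$ if the two lines meet, and 0 otherwise.

Moreover $y_i^2\le\prod_x(1+z_{i,x}^2/l)$. It follows that $\mathbb E\,y_i^2\le e$, that $\mathbb E\,y_i^4\le e^5$, and that
$$\Pr(|y_i|>e)\le\Pr\Big(\sum_xz_{i,x}^2>2l\Big)\le(2/e)^{l/2}\le e^{-4L}.$$

Suppose instead that a token coordinate is selected. Apply Lemma 2.3 to the complete bipartite graph on $\{1,\dots,n\}\times\{1,2\}$. Since $K_{\mathbb R}<e^2$, we obtain random signs with $\mathbb E\,\xi_{i,1}\xi_{j,2}=e^{-2}\langle v_i,v_j\rangle$. Multiply them all by one independent uniform sign, so that they have mean zero.

Take an independent copy $\xi^\zeta$ of these signs for each letter $\zeta$. If vertex $i$ has the token $(\zeta,k)$, put $y_i=e\,\xi^\zeta_{i,k}$. On an edge, $\mathbb E\,y_iy_j$ equals $\langle v_i,v_j\rangle$ if the tokens meet, and 0 otherwise.

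Average over the selected coordinate. By (9), $\mathbb E\,y_iy_j=\frac MZ\langle v_i,v_j\rangle$ on every edge, so $\mathbb E\,Q(y)\ge Q^+/88$.

Let $\bar y_i=y_i1_{\{|y_i|\le e\}}$. The moment estimates above give $\|y_i-\bar y_i\|_{L_2}\le4e^{-L}$ and $\|y_i+\bar y_i\|_{L_2}\le2e$. By (1) and (10),
$$|\mathbb E\,Q(y)-\mathbb E\,Q(\bar y)|=\Big|\sum_{i,j}Q_{ij}\,\mathbb E(y_i-\bar y_i)(y_j+\bar y_j)\Big|\le8e\,(2/e)^LQ^+.$$
Since $Q$ is multilinear, $Q(\bar y)\le e^2Q^*$. The result follows, because $88e^2<651$. $\square$

**6.2 Lemma.** *For large $b$, $\vartheta\ge2^{L-2}$.*

*Proof.* We approximate a PSD matrix by a form on $G_0$, using polynomial extrapolation from random walks. Throughout, $a=(a_1,\dots,a_r)$ is a parameter, and $a_0$ is determined from $a$ by (9).

*The random walks.* Suppose the $a_s$ are integers with $0\le a_s\le P$ for $s\ge1$, and $0\le a_0\le2m$. Consider the following random move from a vertex of $G_0$. Select uniformly $a_0$ of the line coordinates and $a_s$ of the coordinates of type $s$.

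- In a selected line coordinate, pick $x\in\{1,\dots,l\}$ uniformly and pass to a uniform line with the same value at $x$.
- In a selected token coordinate, keep the letter and change the side.
- Replace every other coordinate by an independent uniform one.

The transition matrix $A(a)$ is symmetric. The move follows an edge of $G_0$, except with probability at most $(2ml+6rP)/q\le3^{-m}$. Deleting the entries outside the edges shows that $A(a)$ is within $3^{-m}$, in operator norm, of a form on $G_0$.

*Their eigenvalues.* The values of a uniform line at two distinct points are independent. So the move on a selected line has eigenvalues $1/l$ and $0$ on functions of mean zero. The move on a selected token has eigenvalues $\pm1$. The move on an unselected coordinate annihilates functions of mean zero.

Tensor products of one-coordinate eigenfunctions therefore form an orthonormal basis which diagonalizes every $A(a)$. Consider a basis element which is non-constant in $k_0$ line coordinates and $k_s$ coordinates of type $s$. Its eigenvalue is
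$$f(a)=\varepsilon\,l^{-k_0}\,\frac{\binom{a_0}{k_0}}{\binom{2m}{k_0}}\prod_{s=1}^r\frac{\binom{a_s}{k_s}}{\binom{6P}{k_s}}. \tag{11}$$
Here $\varepsilon\in\{0,\pm1\}$ does not depend on $a$, and $\varepsilon\ge0$ if $k_1=\dots=k_r=0$. We use these polynomials to define $A(a)$ for all $a$.

We have $2ml=64M$ and $2m(2m-1)\cdots(2m-k_0+1)\ge(2m/e)^{k_0}$. Thus, for complex arguments with $|a_0|\le10M$ and $|a_s|\le4P$, and for $k_s\le P$,
$$l^{-k_0}\frac{\big|\binom{a_0}{k_0}\big|}{\binom{2m}{k_0}}\le\Big(\frac{11e}{64}\Big)^{k_0}\le1,\qquad\frac{\big|\binom{a_s}{k_s}\big|}{\binom{6P}{k_s}}\le1. \tag{12}$$
By (11) and (12), the matrix $A(0)$ has all its eigenvalues in $[0,1]$. It fixes the constant vector.

*Extrapolation.* For $0\le s\le r$, let $S_s$ be the set of $a\in\{0,\dots,P\}^r$ with
$$a_1=\dots=a_s=0,\qquad b^sm\le a_0\le2b^sm.$$
Then $S_r=\{0\}$. Put $g=\lceil2\log P\rceil$ and $p_s=g^{r-s}L$. For large $b$, every $p_s$ is at most $m$.

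We claim that for $a\in S_s$, the matrix $A(a)$ is within $2\cdot3^{-p_s}$ of a form on $G_0$. For $s=0$ this was shown above.

Let $s\ge1$ and $a\in S_s$. Write $p=p_s$, and let $a[z]$ be the vector obtained from $a$ by setting its $s$-th entry equal to $z$. The vector $a[x]$ belongs to $S_{s-1}$ for every integer $x$ in
$$[\,a_0b^{1-s}-2m,\ a_0b^{1-s}-m\,]\subseteq[0,P].$$
Choose $p$ such integers. Let $c_x$ be the coefficients of Lagrange interpolation from these nodes to the point 0. Then $\sum_x|c_x|\le pP^{p-1}\le P^p$.

Consider an eigenvalue $f$ as in (11). If one of $k_1,\dots,k_r$ exceeds $P$, then $f$ vanishes at $a$ and at every $a[x]$. Otherwise (12) gives $|f(a[z])|\le1$ on the circle $|z|=4P$, since $|a_0-b^{s-1}z|\le10M$ there. With $R(z)=\prod_x(z-x)$, the residue theorem gives
$$\Big|f(a)-\sum_xc_xf(a[x])\Big|=\frac1{2\pi}\Big|\oint_{|z|=4P}\frac{R(0)}{R(z)}\,f(a[z])\,\frac{dz}z\Big|\le3^{-p}.$$
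So $A(a)$ is within $3^{-p}$ of $\sum_xc_xA(a[x])$. By induction, its distance from the forms on $G_0$ is at most
$$3^{-p}+2P^p3^{-gp}\le2\cdot3^{-p},$$
because $3^g\ge P^2\ge6P$. This proves the claim.

*A skew form.* Let $A'$ be a form on $G_0$ within $2\cdot3^{-L}$ of $A(0)$. Let $C$ be the adjacency matrix of the complete graph on the colours, divided by $2^L-1$. Its eigenvalues are $1$ and $-1/(2^L-1)$. The matrix $Q=A'\otimes C$ is a form on $G$, and its least eigenvalue is at least
$$-\frac1{2^L-1}-2\cdot3^{-L}\ge-2^{1-L}.$$
Hence $Q_+\ge-2^{1-L}n$. Also $Q^+\ge Q(1,\dots,1)\ge n/2$. Theorem 2.2 gives $\vartheta\ge2^{L-2}$. $\square$

*Proof of Theorem 1.2.* Choose $r$ with $\frac r{2r+3}>\frac12-\epsilon$. For a large prescribed $n$, estimate (10) allows us to take $b$ of order $(\log n)^{1/(2r+3)}$ while keeping at most $n$ vertices. Add isolated vertices, which affect neither $\kappa(G)$ nor $\vartheta$. Now apply Lemmas 6.1 and 6.2, with $L=b^r$. $\square$

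## 7. Conclusion

By [16], large skewness alone does not force a large error in the semidefinite approximation. Theorem 1.1 shows that skewness polynomial in $n$ does, for some form on the same graph. For a fixed $K\ge700$, let $\Theta_K(n)$ be the largest value of $\vartheta$ among graphs on $n$ vertices with $\kappa(G)\le K$. Theorems 1.1 and 1.2 give
$$(\log n)^{1/2-o(1)}\ \le\ \log\Theta_K(n)\ \le\ O_K\Big(\frac{\log n}{\log\log n}\Big).$$
We have not closed the gap between these bounds. We also have not decided whether $\vartheta\ge n^\delta$, for fixed $\delta<1$, forces $\kappa(G)$ to have the full order $\log n$. A positive answer to Question 5.3 would settle both matters.
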